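# The value of moment conditions in nonparametric density estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Weighting a kernel density estimator by generalised empirical likelihood probabilities is known to lower its mean integrated squared error by $C(f)/n$, for an explicit constant $C(f)$. This paper shows that the same constant is an efficiency bound for arbitrary density estimators. The setting is random sampling from a bounded density, with a fixed number of smooth, strongly identified, light-tailed moment conditions. When risk is averaged over a shrinking window of values of the moments, any estimator converging at a polynomial rate can be improved by $C(f)/n+o(1/n)$ once the true value is revealed. Conversely, any such estimator that uses the value can be imitated without it at that cost. For moment functions that are also smooth in the data, the corresponding identity holds without averaging for the minimax risk over Hölder and Sobolev balls on $[0,1]^d$ of smoothness $s>d/2$.

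*Keywords:* efficiency bound, implied probabilities, minimax risk, comparison of experiments.
*JEL Classification:* C14
*AMS subject classification:* 62G07, 62C20, 62B15

## 1 Introduction

A density often has to be estimated when some of its moments are known from a census or restricted by a model. Let $X_1,\dots,X_n$ be a random sample from a density $f$ on $\mathbb R^d$, and suppose that

$$\mathrm E\,g(X;\beta)=0\quad\text{for some }\beta\in\mathscr B\subset\mathbb R^p, \tag{1}$$

where $g$ is a known function with $q>p\ge0$ components.

Chen (1997) used such information by giving the observations in a kernel density estimator (KDE) empirical likelihood weights; see also Hall and Presnell (1999). Oryshchenko and Smith (2013, 2019) allowed $\beta$ to be estimated and the weights to come from any generalised empirical likelihood (GEL) criterion. Their expansion of the mean integrated squared error (MISE) is

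$$\mathrm{MISE}(\text{weighted KDE})=\mathrm{MISE}(\text{KDE})-\frac{C(f)}{n}+o(n^{-1}),\qquad C(f)=\int g^{\mathsf T}Pg\,f^2. \tag{2}$$

Here $P=\Omega^{-1}-\Omega^{-1}G(G^{\mathsf T}\Omega^{-1}G)^{-1}G^{\mathsf T}\Omega^{-1}$, $G=\mathrm E\,\partial_\beta g$ and $\Omega=\operatorname{Var}g$, all at the true $\beta$.

Expansion (2) compares two particular estimators. It does not say whether another method could extract more from (1), or whether an estimator better than the KDE would gain at all.

For quantities estimable at rate $n^{-1/2}$, such questions are settled by the efficiency bounds of Chamberlain (1987) and Brown and Newey (1998). Luedtke and Chung (2024) obtain efficiency results for Hilbert-valued parameters that have an efficient influence function, which a density in $L^2$ does not. Sharp minimax constants (Efroimovich and Pinsker, 1982) and asymptotic equivalence (Nussbaum, 1996) concern the leading term of the risk, and the gain in (2) is of smaller order. For Hölder balls, even the constant in the leading term is in general unknown.

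This paper compares the problems with and without the moment information directly, so that neither risk has to be evaluated. Conditions (1) amount to knowing a parameter $\mu_f\in\mathbb R^{q-p}$. Let $\mathscr F$ be a Hölder or Sobolev ball on $[0,1]^d$ with $s>d/2$, on which the moment conditions are smooth and strongly identified. It is shown that

$$\inf_{\hat f}\sup_{f\in\mathscr F}\mathrm{MISE}(\hat f)=\inf_{\tilde f}\sup_{f\in\mathscr F}\Big\{\mathrm{MISE}(\tilde f)+\frac{C(f)}n\Big\}+o(n^{-1}),$$

where $\hat f$ ranges over all estimators and $\tilde f$ over all estimators that are also told $\mu_f$. A locally averaged version requires only a polynomial rate of convergence.

Section 2 defines $\mu_f$. Section 3 gives the main tool: by discarding about $\sqrt n$ observations, a sample can be split into one with prescribed moments and an independent Gaussian measurement of $\mu_f$. Section 4 presents the bounds, and Section 5 concludes. Proofs are in the Supplement.

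Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the $L^2$, Hilbert or Hilbert–Schmidt norm, and $\phi$ a standard normal density. The MISE from $n$ observations is $R_n(\hat f,f)=\mathrm E_f\|\hat f-f\|^2$. A term is $\tilde O(a_n)$ if it is bounded by $c\,a_n(\log n)^c$ for some constant $c$, and *negligible* if it is $O(n^{-k})$ for every $k$. An event holds with overwhelming probability (w.o.p.) if its complement has negligible probability. All remainders are uniform over the densities, estimators and moment values concerned. Finally,

$$r=q-p,\qquad \delta_n=n^{-1/2}\log n,\qquad \Delta_n=n^{-1/2}\log^4n .$$

## 2 Moment conditions as knowledge of a parameter

Fix a $q\times r$ matrix $A$. For $\alpha=(\beta,\mu)\in\mathscr B\times\mathbb R^r$, put $\Psi_f(\alpha)=\mathrm E_fg(X;\beta)-A\mu$. Let $\mathscr U$ be a set of densities.

**Assumption 1** The set $\mathscr B$ is compact and convex. The function $g$ is three times continuously differentiable in $\beta$, and $g$ and these derivatives are bounded by $B(x)\ge1$. There are constants $c_0,a>0$ such that, for every $f\in\mathscr U$:

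(a) $f\le c_0$ and $\mathrm E_f\exp\{B(X)^a\}\le c_0$;

(b) $|\Psi_f(\alpha)-\Psi_f(\alpha')|\ge|\alpha-\alpha'|/c_0$ for all $\alpha,\alpha'$, and $\Psi_f$ has a zero $(\beta_f,\mu_f)$ with $\beta_f$ at distance at least $1/c_0$ from the boundary of $\mathscr B$;

(c) the eigenvalues of $\Omega=\operatorname{Var}_fg(X;\beta_f)$ are at least $1/c_0$.

Parts (b) and (c) are uniform versions of the usual rank conditions. Suppose that $f_0$ satisfies (1) and (a), with $G$ of rank $p$ and $\Omega$ nonsingular. Take $[G,A]$ nonsingular and $\mathscr B$ a small ball around the true $\beta$. Then, for large $c_0$, (b) and (c) hold for all $f$ that satisfy (a) and are sufficiently close to $f_0$ in $L^1$.

Model (1) is $\mathscr M=\{f\in\mathscr U:\mu_f=0\}$. More generally, being told that $\mu_f=\mu$ means being given the valid moment function $g-A\mu$. An estimator $\tilde f_\mu$ that is a jointly measurable function of the sample and of $\mu$ is called *informed*. One that depends on the sample alone is *uninformed*. Randomisation is allowed, since it can be averaged out without increasing a convex risk.

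Evaluate $G$ at $\beta_f$ and let $M$ solve $MG=0$, $MA=I_r$. Define

$$V=M\Omega M^{\mathsf T},\quad S=V^{-1/2}M,\quad \gamma_f(x)=S\{g(x;\beta_f)-A\mu_f\},\quad C(f)=\int|\gamma_f|^2f^2 .$$

Then $\gamma_f(X)$ has mean zero and variance $I_r$. Since $S^{\mathsf T}S=P$, the constant $C(f)$ agrees on $\mathscr M$ with that in (2).

Write $\eta_f=(\beta_f,\mu_f,S)$. Let $\hat\eta$, $\hat\mu$ and $\hat V$ be the corresponding quantities for the empirical distribution. Fixed default values are used if they are undefined, or if $\hat\eta$, $\hat V$ or $\hat V^{-1}$ exceeds a large fixed bound. To first order, the GEL implied probabilities are $n^{-1}\{1-\hat\mu^{\mathsf T}V^{-1/2}\gamma_f(X_i)\}$.

For a generic $\eta=(\beta,\mu,S)$, and with $b_n=(\log n)^{2/a}$, put

$$h_\eta(x)=S\{g(x;\beta)-A\mu\}\,\mathbb 1\{B(x)\le b_n\},\qquad h=h_{\eta_f},\qquad\hat h=h_{\hat\eta}.$$

For $|\mu-\mu_f|\le\Delta_n$, let $T_\mu f\propto f\exp(t_\mu^{\mathsf T}h)$ be the exponential tilt of $f$ whose parameter equals $\mu$. Lemma 1 in the Supplement shows that it is well defined and that

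$$t_\mu=V^{-1/2}(\mu-\mu_f)+\tilde O(n^{-1}),\qquad T_\mu f=f\{1+t_\mu^{\mathsf T}h+\tilde O(n^{-1})\}. \tag{3}$$

In particular, $T_0f$ satisfies (1) exactly.

## 3 Thinning by implied probabilities

A general estimator cannot be reweighted, but it can be applied to a subsample. Rejection sampling with the true $t_\mu$ and $h$ would give a random sample from $T_\mu f$. Using estimates in their place forces the moments of the subsample too close to their target. The remedy is to add noise of the right variance.

Let $\varepsilon_n=n^{-1/2}(\log n)^{c_1}$ with $c_1\ge4$ sufficiently large, and let $m=m_n=n-\lceil4n\varepsilon_n\rceil$. Given a target $\mu$, proceed as follows.

1. Draw independent standard normal vectors $\zeta_1,\zeta_2$, and set
$$t=\hat V^{-1/2}(\mu-\hat\mu)+n^{-1/2}\zeta_1,\qquad \eta=\hat\eta+n^{-1/2}\zeta_2.$$
2. Keep each $X_i$ independently with probability $\min[1,\exp\{t^{\mathsf T}h_\eta(X_i)-\varepsilon_n\}]$.
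3. Let $Y=(Y_1,\dots,Y_m)$ be the first $m$ observations kept. Set $W=\hat V^{-1/2}\{\hat\mu(Y)-\mu\}-t$, where $\hat\mu(Y)$ is computed from $Y$.

If a step cannot be carried out, the output is arbitrary.

**Theorem 1** *Let Assumption 1 hold, $f\in\mathscr U$ and $|\mu-\mu_f|\le\Delta_n$. There are an event $\mathscr E$ of overwhelming probability and a random vector $\xi$ such that, on $\mathscr E$,*

$$\xi=\tilde O(1),\qquad \sup_x|\hat h-h|=\tilde O(n^{-1/2}),\qquad W=-t_\mu+n^{-1/2}\xi+\tilde O(n^{-1}).$$

*Let $Y^*$ be a random sample of size $m$ from $T_\mu f$, and let $\xi^*\sim N(0,I_r)$ be independent of it. Then, for every $H\ge0$,*

$$\mathrm E_f[\omega(\hat\mu)H(Y,\xi);\mathscr E]\le\{1+\tilde O(n^{-1/2})\}\,\mathrm E\big[\omega(\mu_f+n^{-1/2}V^{1/2}\xi^*)\,H(Y^*,\xi^*)\big], \tag{4}$$

*where either $\omega\equiv1$, or $\omega(y)=\sigma^{-r}\phi\{(\mu-y)/\sigma\}$ with $\sigma\ge n^{-1/2}$.*

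The error in (4) is multiplicative, so it remains useful for losses that tend to zero. No smoothness of $f$ is needed. The second choice of $\omega$ allows the target to be drawn at random near $\hat\mu$.

Using added noise to create independence is familiar from data thinning (Neufeld et al., 2024). The information in a small number of additional observations is studied by Low and Zhou (2007).

## 4 The value of moment information

### 4.1 Locally averaged risk

No improvement is possible at a density that an estimator happens to guess exactly. As in Hájek (1972), such superefficiency is removed by letting the parameter vary locally. The first result covers a general target $\vartheta(f)$.

**Assumption 2** The target $\vartheta$ takes values in a fixed closed ball of a separable Hilbert space $\mathbb H$. There are uniformly bounded linear maps $D_f:\mathbb R^r\to\mathbb H$ such that, uniformly over $f\in\mathscr M$ and $|\mu|\le\delta_n$,
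$$\vartheta(T_\mu f)=\vartheta(f)+D_fV^{-1/2}\mu+o(n^{-1/2}).$$

By (3), this holds for $\vartheta(f)=f$ with $D_fz=f\gamma_f^{\mathsf T}z$, so that $\|D_f\|^2=C(f)$. Estimators are always understood to be projected onto the ball, which cannot increase their loss.

For $f\in\mathscr M$, let $\bar{\mathrm E}$ denote expectation when $\mu$ is uniform on $\{|\mu|\le\delta_n\}$ and the sample is drawn from $T_\mu f$. Define
$$\bar R_n(\tilde\vartheta,f)=\bar{\mathrm E}\|\tilde\vartheta_\mu-\vartheta(T_\mu f)\|^2 ,$$
and likewise for uninformed estimators. Let $w$ be the $N(\hat\mu,\hat V/n)$ density conditioned on $\{|\mu|\le\delta_n\}$, and let $\bar\mu$ be its mean.

**Theorem 2** *Let Assumptions 1 and 2 hold.*

*(a) For any informed $\tilde\vartheta$, the uninformed estimator $\hat\vartheta=\int\tilde\vartheta_\mu w(\mu)d\mu$ satisfies, for all $f\in\mathscr M$,*

$$\bar R_n(\hat\vartheta,f)\le\bar R_n(\tilde\vartheta,f)+\frac{\|D_f\|^2}n+\tilde O(n^{-1})\bar R_n(\tilde\vartheta,f)^{1/2}+o(n^{-1}).$$

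*(b) Let $\hat\vartheta$ and $\hat D$ be any uninformed estimators with $\|\hat D\|=\tilde O(1)$. The informed estimator $\tilde\vartheta_\mu=\hat\vartheta+\hat D\hat V^{-1/2}(\mu-\bar\mu)$ satisfies, for all $f\in\mathscr M$,*

$$\bar R_n(\tilde\vartheta,f)\le\bar R_n(\hat\vartheta,f)-\frac{\|D_f\|^2}n+\tilde O(n^{-1})\bar R_n(\hat\vartheta,f)^{1/2}+O(n^{-1})\bar{\mathrm E}\|\hat D-D_f\|^2+o(n^{-1}).$$

*For $\vartheta(f)=f$ one may take*

$$\tilde f_\mu(x)=\hat f(x)\{1+(\mu-\bar\mu)^{\mathsf T}\hat V^{-1/2}\hat h(x)\}, \tag{5}$$

*and the term involving $\hat D$ can then be omitted.*

For density estimators whose risk decays at any polynomial rate, all the remainders are $o(n^{-1})$. Applying (a) and then (b) gives a complete class result. Every such informed estimator is matched, to within $o(n^{-1})$, by an uninformed estimator multiplied by the factor in (5). That factor is the linearised implied probability, with $\bar\mu$ in place of $\hat\mu$. Efron and Tibshirani (1996) multiply a kernel estimator by a similar tilt in order to match sample moments.

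Applying the theorem to nearly optimal estimators gives the following.

**Corollary 1** *Let Assumption 1 hold. Let $\mathscr F\subset\mathscr M$ be any class on which some uninformed density estimator has $\sup_{\mathscr F}\bar R_n=O(n^{-\kappa})$ with $\kappa>0$. Then*

$$\inf_{\hat f\ \mathrm{uninformed}}\ \sup_{f\in\mathscr F}\bar R_n(\hat f,f)=\inf_{\tilde f\ \mathrm{informed}}\ \sup_{f\in\mathscr F}\Big\{\bar R_n(\tilde f,f)+\frac{C(f)}n\Big\}+o(n^{-1}).$$

**Example 1** Assumption 1 allows polynomial moment functions at the standard normal density. Oryshchenko and Smith (2013) compute $C(f)=1/(4\sqrt\pi)$ for a known mean, and $C(f)=3/(16\sqrt\pi)$ for a known variance with unknown mean. By Theorem 2, these constants also govern wavelet, likelihood-based and adaptive estimators that converge at a polynomial rate. □

**Example 2** For $\vartheta(f)=\sqrt f$, (3) gives $D_fz=\frac12\sqrt f\,\gamma_f^{\mathsf T}z$, so $\|D_f\|^2=r/4$. The choice $\hat Dz=\frac12\hat\vartheta\,\hat h^{\mathsf T}z$ works as in (5). Thus, at polynomial rates, each overidentifying restriction is worth $1/(4n)$ in averaged squared Hellinger loss, whatever $f$ and $g$ are. □

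**Example 3** Let $B$ be bounded, and let $\vartheta(f)=f_Z$ be the density of a subvector $Z$ of $X$, assumed uniformly bounded. Then $\|D_f\|^2=\int\mathrm E[g|z]^{\mathsf T}P\,\mathrm E[g|z]f_Z^2(z)dz$. This is the integrated variance reduction in Theorem 3.1 of Oryshchenko and Smith (2019). □

### 4.2 Risk at a given density

Theorem 2(a) concerns a family of estimators, one for each $\mu$. An estimator designed only for model (1) might conceivably do better. Thinning rules this out.

**Theorem 3** *Let Assumption 1 hold and let $m=n-\tilde O(\sqrt n)$ be as in Section 3.*

*(a) For every estimator $\tilde f$ based on $m$ observations, there is an estimator $\hat f$ such that, for all $f\in\mathscr U$ with $|\mu_f|\le\Delta_n$,*

$$R_n(\hat f,f)\le\{1+\tilde O(n^{-1/2})\}R_m(\tilde f,T_0f)+\frac{C(f)}n+\tilde O(n^{-3/2}).$$

*(b) For every estimator $\hat f$ based on $m$ observations, there is an estimator $\tilde f$ such that, for all $f\in\mathscr M$,*

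$$R_n(\tilde f,f)\le\{1+\tilde O(n^{-1/2})\}\sup_{|\mu|\le\delta_n}R_m(\hat f,T_\mu f)-\frac{C(f)}n+o(n^{-1}).$$

Part (a) carries any performance achieved under (1) over to densities that violate (1) by a diverging number of standard errors. The factor $1+\tilde O(n^{-1/2})$ contributes $o(n^{-1})$ whenever the MISE is $O(n^{-\kappa})$ with $\kappa>1/2$.

### 4.3 Minimax risk

Let $\|\cdot\|_s$ be the Hölder or $L^2$-Sobolev norm of order $s$ on $[0,1]^d$. Fix a density $f_0$ with $\|f_0\|_s<L$ and a radius $0<\rho\le\infty$. Let

$$\mathscr F=\{\text{densities }f:\ \|f\|_s\le L,\ \|f-f_0\|\le\rho\}.$$

**Theorem 4** *Let $s>d/2$. Suppose that Assumption 1 holds for $\mathscr U=\mathscr F$ with $B$ constant. Suppose also that the $x$-derivatives of $g$ up to order $\lfloor s\rfloor+1$ are bounded uniformly in $\beta$. Then*

$$\inf_{\hat f\ \mathrm{uninformed}}\ \sup_{f\in\mathscr F}R_n(\hat f,f)=\inf_{\tilde f\ \mathrm{informed}}\ \sup_{f\in\mathscr F}\Big\{R_n(\tilde f_{\mu_f},f)+\frac{C(f)}n\Big\}+o(n^{-1}). \tag{6}$$

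Let $\Gamma_n$ be the amount by which the minimax MISE falls when $\mu_f$ is revealed. By (6),

$$\inf_{\mathscr F}C\le\liminf_n n\Gamma_n\le\limsup_n n\Gamma_n\le\sup_{\mathscr F}C .$$

Both outer terms tend to $C(f_0)$ as $\rho\to0$. The local minimax value of the moment conditions is therefore the GEL variance reduction in (2).

### 4.4 Rough densities

When convergence is slow, the allowances of relative order $n^{-1/2}$ in Theorem 3(a) cannot all be removed.

**Example 4** Let $Q_1,Q_2$ be disjoint unit cubes and let $g=\mathbb 1_{Q_1}-\frac12$. Consider the densities

$$f=(\tfrac12+\mu)\varphi+(\tfrac12-\mu)\mathbb 1_{Q_2},\qquad|\mu|\le\tfrac14 .$$

Here $\varphi$ ranges over a Hölder ball of order $s$ of densities on $Q_1$, which has the uniform density in its interior. Let $e_n(\mu)$ be the minimax MISE for given $\mu$, so that $e_n(0)\asymp n^{-2s/(2s+d)}$. The Supplement shows that

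$$e_n(\delta_n)\ge(1+\delta_n)\,e_n(0)\quad\text{for infinitely many }n. \tag{7}$$

If $s\le d/2$, then $n\{e_n(\delta_n)-e_n(0)\}$ is unbounded. Take $\tilde f$ within $n^{-2}$ of minimax at $\mu=0$. Then no estimator satisfies $R_n(\hat f,f)\le R_n(\tilde f,T_0f)+O(n^{-1})$ uniformly over $|\mu_f|\le\delta_n$. □

## 5 Conclusions

In the locally averaged and minimax senses of Section 4, the constant found for GEL-weighted kernel estimators measures the information in the moment conditions themselves. At polynomial rates, a larger gain in averaged risk must come from better smoothing, and can be reproduced without knowing the moments.

The results assume independent observations, light tails and a fixed number of moment conditions. Thinning serves here as a means of proof and has not been tuned for practical use. Example 4 limits Theorem 3, but it does not decide whether (6) holds for $s\le d/2$. That question is left open.

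---

# Supplement

## S.1 Expansions

Fix $f\in\mathscr U$. Let $\mathscr L$ be the finite list consisting of:

- the function $B^2$;
- the entries of $g$, $\partial_\beta g$ and $\partial^2_\beta g$ at $\beta_f$, and their pairwise products;
- the entries of $\partial_\beta g$ on a fixed, sufficiently fine net of $\mathscr B$.

A distribution $Q$ is *close* to $f$ if $\mathrm E_Q\psi-\mathrm E_f\psi=\tilde O(n^{-1/2})$ for all $\psi\in\mathscr L$. A sample is *regular* if its empirical distribution is close to $f$ and $B\le b_n$ at all its points.

By Assumption 1(a), $\mathrm P_f(B>b_n)\le c_0e^{-\log^2n}$. Truncation at $b_n$ therefore changes each moment used below by a negligible amount.

**Lemma 1** *(a) If $Q$ is close to $f$, then $\eta_Q$ is well defined, $V_Q=V+\tilde O(n^{-1/2})$, and*

$$\eta_Q=\eta_f+\mathrm E_Q\iota+\tilde O(n^{-1}),\qquad \mu_Q=\mu_f+V^{1/2}\mathrm E_Q\gamma_f+\tilde O(n^{-1}).$$

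*The entries of $\iota$ are linear combinations, with bounded coefficients, of the centred members of $\mathscr L$.*

*(b) For $|\mu-\mu_f|\le\Delta_n$, there is a unique $t_\mu=O(\Delta_n)$ defining $T_\mu f$. This density is close to $f$, and (3) holds.*

*(c) A sample from $T_\mu f$ of size between $n/3$ and $n$ is regular w.o.p. On regular samples, $\sup_x|\hat h-h|=\tilde O(n^{-1/2})$.*

*Proof.* (a) Since $\mathrm E_QB^2=O(1)$, the first three derivatives of $\Psi_Q$ are bounded. Comparison on the net gives $\sup|\partial\Psi_Q-\partial\Psi_f|\le1/(2c_0)$. By convexity of $\mathscr B$, $\Psi_Q$ satisfies the inequality in Assumption 1(b) with $2c_0$, and so is injective.

Put $\alpha_f=(\beta_f,\mu_f)$. Since $\Psi_Q(\alpha_f)=\tilde O(n^{-1/2})$, the inverse function theorem gives a zero

$$\alpha_Q=\alpha_f-[G,-A]^{-1}\Psi_Q(\alpha_f)+\tilde O(n^{-1}).$$

The last $r$ rows of $-[G,-A]^{-1}$ form $M$, which yields the expansion of $\mu_Q$. Taylor expansion around $\beta_f$ gives linear expansions of $G_Q$ and $\Omega_Q$ with remainder $\tilde O(n^{-1})$. Both $V$ and $S$ are smooth functions of $(G,\Omega)$, which proves (a).

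(b) For $t=O(\Delta_n)$, the density proportional to $fe^{t^{\mathsf T}h}$ equals $f\{1+t^{\mathsf T}h+\tilde O(n^{-1})\}$, so it is close to $f$. By implicit differentiation, the derivative of its parameter $\mu$ with respect to $t$ is $M\operatorname{Cov}(g,h)$, evaluated at the tilted density. This equals $V^{1/2}+\tilde O(n^{-1/2})$. The inverse function theorem gives the claim.

(c) Apply Hoeffding's inequality to the truncated members of $\mathscr L$. The last assertion follows from (a), because the $\eta$-derivatives of $h_\eta$ are $\tilde O(1)$. ■

## S.2 Proof of Theorem 1

Write $f_\mu=T_\mu f$, $\theta=(t,\eta)$, $\theta_f=(t_\mu,\eta_f)$ and $k=\dim\theta$. Given the sample, $\theta$ is $N(\hat\theta,I_k/n)$, where $\hat\theta=(\hat V^{-1/2}(\mu-\hat\mu),\hat\eta)$. By Lemma 1, on regular samples,

$$\hat\theta=\theta_f+n^{-1}\sum_{i\le n}j(X_i)+\tilde O(n^{-1}),\qquad j=(-h,\ \iota\,\mathbb 1\{B\le b_n\}).$$

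Here $j=\tilde O(1)$ and $\mathrm E_fj$ is negligible.

### S.2.1 The event $\mathscr E$

Let $N$ be the number of observations kept. Let $\mathscr E$ be the event that the sample is regular, that $|\zeta_1|,|\zeta_2|\le\log n$, and that $N\ge m$.

The first two conditions put $\theta$ in a nonrandom ball $\Theta$ around $\theta_f$ of radius $\tilde O(n^{-1/2})$. Choose $c_1$ so that $\sup_x|t^{\mathsf T}h_\eta|\le\varepsilon_n$ on $\Theta$. Each observation is then rejected with probability at most $2\varepsilon_n$, and Chernoff's bound shows that $\mathscr E$ holds w.o.p.

Only $\tilde O(\sqrt n)$ observations are omitted from $Y$. Hence, on $\mathscr E$, $Y$ lies in a nonrandom set $\mathscr Y$ of regular samples, defined with a larger power of $\log n$. Define

$$u=\sqrt n(t-t_\mu),\qquad Z=n^{-1/2}\sum_{i\le m}\{h(Y_i)-\mathrm E_{f_\mu}h\},\qquad\xi=Z-u .$$

These are $\tilde O(1)$ on $\Theta\times\mathscr Y$. Since $\mathrm E_{f_\mu}h=t_\mu+\tilde O(n^{-1})$, Lemma 1 gives

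$$\hat V^{-1/2}\{\hat\mu(Y)-\mu\}=n^{-1/2}Z+\tilde O(n^{-1}).$$

Subtracting $t$ gives the stated expansion of $W$.

### S.2.2 Integrating out the discarded observations

Take $\omega\equiv1$ first. Let $\mathrm E^\theta$ denote expectation when steps 2 and 3 are run with a fixed $\theta\in\Theta$. Then

$$\mathrm E_f[H;\mathscr E]=\int_\Theta n^{k/2}\,\mathrm E^\theta\big[\phi\{\sqrt n(\theta-\hat\theta)\}H;\mathscr E\big]d\theta .$$

Under $\mathrm E^\theta$, the observations are independent given the acceptance indicators, and those kept have density $p_\theta\propto f\exp(t^{\mathsf T}h_\eta)$. On $\{N\ge m\}$, therefore, $Y$ is a random sample from $p_\theta$, independent of the indicators and of the other observations.

Put $j_\theta=\mathrm E_{p_\theta}j$ and

$$J=n^{-1/2}\sum_{i\le m}\{j(Y_i)-j_\theta\},\qquad U=n^{-1/2}\sum_{i\le n}j(X_i)-J,\qquad v=\sqrt n(\theta-\theta_f)-J .$$

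The vector $v$ depends only on $(Y,\theta)$. The vector $U$ is independent of $Y$ on $\{N\ge m\}$. On $\mathscr E$ both are $\tilde O(1)$, and $\sqrt n(\theta-\hat\theta)=v-U+\tilde O(n^{-1/2})$. Hence

$$\phi\{\sqrt n(\theta-\hat\theta)\}\le\{1+\tilde O(n^{-1/2})\}\phi(v)e^{v^{\mathsf T}U}.$$

For fixed $z=\tilde O(1)$, independence gives

$$\mathrm E_{p_\theta}[e^{z^{\mathsf T}J}]\ \mathrm E^\theta[e^{z^{\mathsf T}U};N\ge m]\le\big(\mathrm E_fe^{z^{\mathsf T}j/\sqrt n}\big)^n .$$

Expanding the two cumulant generating functions to second order yields

$$\log\mathrm E^\theta[e^{z^{\mathsf T}U};N\ge m]\le\tfrac12z^{\mathsf T}\Big(\operatorname{Var}_fj-\frac mn\operatorname{Var}_{p_\theta}j\Big)z+\tilde O(n^{-1/2})=\tilde O(n^{-1/2}). \tag{S1}$$

Conditioning on $Y$ and taking $z=v$ gives

$$\mathrm E_f[H;\mathscr E]\le\{1+\tilde O(n^{-1/2})\}\int_\Theta\int_{\mathscr Y}n^{k/2}\phi(v)H(y,\xi)\prod_{i\le m}p_\theta(y_i)\,dy\,d\theta . \tag{S2}$$

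### S.2.3 Change of measure

One has $p_\theta\propto f_\mu\exp\{n^{-1/2}u^{\mathsf T}h+\varrho\}$, where $\varrho=t^{\mathsf T}(h_\eta-h)=\tilde O(n^{-1})$.

Linearise $h_\eta$ at $\eta_f$. Up to $\tilde O(n^{-3/2})$, $\varrho$ is a combination of the truncated functions $1$, $g$ and $\partial_\beta g$, with coefficients $\tilde O(n^{-1})$. Thus $\sum_i\{\varrho(y_i)-\mathrm E_{f_\mu}\varrho\}=\tilde O(n^{-1/2})$ on $\mathscr Y$. Also $\operatorname{Var}_{f_\mu}h=I_r+\tilde O(n^{-1/2})$. Consequently

$$\sum_{i\le m}\log\frac{p_\theta}{f_\mu}(y_i)=u^{\mathsf T}Z-\tfrac12|u|^2+\tilde O(n^{-1/2}).$$

Split $v$, $J$ and $U$ into blocks according to $\theta=(t,\eta)$. Since $\mathrm E_{p_\theta}h=\mathrm E_{f_\mu}h+n^{-1/2}u+\tilde O(n^{-1})$,

$$J_1=-\xi+\tilde O(n^{-1/2}),\qquad v_1=Z+\tilde O(n^{-1/2}).$$

Replacing $\eta$ by $\eta_f$ changes $j_\theta$ by $\tilde O(n^{-1})$. Hence $v_2=\sqrt n\,\eta-c(y,t)+\tilde O(n^{-1/2})$, where $c(y,t)$ does not depend on $\eta$.

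Now use the identity $\phi(Z)e^{u^{\mathsf T}Z-|u|^2/2}=\phi(\xi)$. The integrand in (S2) is at most

$$\{1+\tilde O(n^{-1/2})\}\,n^{k/2}\,\phi(\xi)\,\phi\{\sqrt n\,\eta-c(y,t)\}\,H(y,\xi)\prod_{i\le m}f_\mu(y_i).$$

Integrate over all $\eta$, change variables from $t$ to $\xi$, and extend the remaining integrals to the whole space. This proves (4) for $\omega\equiv1$.

For the Gaussian weight, note that on $\mathscr E$

$$\sqrt nV^{-1/2}(\hat\mu-\mu_f)=-J_1-U_1+\tilde O(n^{-1/2})=\xi-U_1+\tilde O(n^{-1/2}).$$

Since $\sigma\ge n^{-1/2}$, it follows that

$$\omega(\hat\mu)\le\{1+\tilde O(n^{-1/2})\}\,\omega(\mu_f+n^{-1/2}V^{1/2}\xi)\,e^{z_0^{\mathsf T}U},$$

where $z_0=\tilde O(1)$ depends only on $(Y,\theta)$. Apply (S1) with $z=v+z_0$ and continue as before. ■

## S.3 Proof of Theorem 2

Fix $f\in\mathscr M$ and write $\vartheta_\mu=\vartheta(T_\mu f)$. Let $\pi$ be the posterior density of $\mu$ under $\bar{\mathrm E}$. Losses are bounded, so irregular samples contribute a negligible amount. Only regular samples are considered below.

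### S.3.1 The posterior

By Lemma 1, uniformly over $|\mu|\le\delta_n$,

$$\sum_i\log\frac{T_\mu f}{f}(X_i)=n\mu^{\mathsf T}\hat V^{-1}\hat\mu-\frac n2\mu^{\mathsf T}\hat V^{-1}\mu+\tilde O(n^{-1/2}).$$

Hence $\epsilon=\sup|w/\pi-1|=\tilde O(n^{-1/2})$. For any Hilbert-valued function $e$ of $\mu$, write $\operatorname{var}_\pi e=\mathrm E_\pi\|e-\mathrm E_\pi e\|^2$. Since $\mathrm E_\pi(w/\pi)=1$, the Cauchy–Schwarz inequality gives

$$\|\mathrm E_we\|^2\le(1+\epsilon^2)\,\mathrm E_\pi\|e\|^2,\qquad\|\mathrm E_we-\mathrm E_\pi e\|^2\le\epsilon^2\operatorname{var}_\pi e. \tag{S3}$$

Conditioning a normal distribution on a convex set cannot increase its covariance matrix (Brascamp and Lieb, 1976). So $n\operatorname{Var}_w\mu\le\hat V$.

Moreover, $n\operatorname{Var}_w\mu=V+o(1)$ whenever $|\hat\mu|\le\delta_n-(n^{-1}\log n)^{1/2}$. This event has probability $1-o(1)$, because $\mu$ is uniform and, by Lemma 1 and Chebyshev's inequality, $\hat\mu-\mu=O_p(n^{-1/2})$.

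Variances under $\pi$ and $w$ agree up to a factor $1+O(\epsilon)$. By Assumption 2, $\lambda=\operatorname{var}_\pi\vartheta_\mu$ therefore satisfies

$$\lambda=O(n^{-1}),\qquad\bar{\mathrm E}\lambda=\|D_f\|^2/n+o(n^{-1}). \tag{S4}$$

### S.3.2 Part (a)

Let $e=\tilde\vartheta_\mu-\vartheta_\mu$ and $\ell=\mathrm E_\pi\|e\|^2$. By (S3) and the boundedness of $\ell$,

$$\begin{aligned}\mathrm E_\pi\|\hat\vartheta-\vartheta_\mu\|^2&=\|\mathrm E_we+(\mathrm E_w-\mathrm E_\pi)\vartheta_\mu\|^2+\lambda\\&\le\big\{\sqrt{(1+\epsilon^2)\ell}+\epsilon\sqrt\lambda\big\}^2+\lambda\\&\le\ell+\lambda+\tilde O(n^{-1})\sqrt\ell+\tilde O(n^{-2}).\end{aligned}$$

Take expectations, and use (S4) and Jensen's inequality.

### S.3.3 Part (b)

Now let $\ell=\mathrm E_\pi\|\hat\vartheta-\vartheta_\mu\|^2$, so that $\|\hat\vartheta-\mathrm E_\pi\vartheta_\mu\|^2=\ell-\lambda$. Before projection onto the ball,

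$$\mathrm E_\pi\|\tilde\vartheta_\mu-\vartheta_\mu\|^2=\|\hat\vartheta-\mathrm E_\pi\vartheta_\mu+\hat D\hat V^{-1/2}(\mathrm E_\pi\mu-\bar\mu)\|^2+\operatorname{var}_\pi(\vartheta_\mu-\hat D\hat V^{-1/2}\mu).$$

By (S3), $\mathrm E_\pi\mu-\bar\mu=\tilde O(n^{-1})$. The first term is thus at most $\ell-\lambda+\tilde O(n^{-1})\sqrt\ell+\tilde O(n^{-2})$. By Assumption 2, the second is at most $O(n^{-1})\|\hat D-D_f\|^2+o(n^{-1})$. Taking expectations and using (S4) gives the inequality.

Estimator (5) corresponds to $\hat Dz=\hat f\,\hat h^{\mathsf T}z$. By Lemma 1, $\bar{\mathrm E}\|\hat D-D_f\|^2=\tilde O\{\bar R_n(\hat f,f)+n^{-1}\}$, which is absorbed by the other remainders. ■

The same proof applies to samples of size $m$, with $b_n$ and $\delta_n$ unchanged.

## S.4 Proof of Theorem 3

(a) Thin the sample with target $\mu$, and set $\hat f=\tilde f(Y)(1+W^{\mathsf T}\hat h)$. Let $e=\tilde f(Y)-T_\mu f$. By (3) and Theorem 1, on $\mathscr E$ and pointwise in $x$,

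$$\hat f-f=e+n^{-1/2}\xi^{\mathsf T}hf+\tilde O(n^{-1/2})|e|+\tilde O(n^{-1})f .$$

Hence

$$\|\hat f-f\|^2\le\|e+n^{-1/2}\xi^{\mathsf T}hf\|^2+\tilde O(n^{-1/2})(\|e\|^2+n^{-1}). \tag{S5}$$

Take $\mu=0$ and apply (4), with $\omega\equiv1$, to the right-hand side. The cross term vanishes because $\xi^*$ is centred and independent of $Y^*$. Also $\mathrm E\|\xi^{*\mathsf T}hf\|^2\le C(f)$. After projection onto the ball, the contribution of $\mathscr E^c$ is negligible.

(b) Let $\tilde f_\mu$ be estimator (5), built from $\hat f$ with $m$ observations. Draw $\mu$ uniformly from $\{|\mu|\le\delta_n\}$ and thin with target $\mu$. Set

$$\tilde f=\tilde f_\mu(Y)(1-\mu^{\mathsf T}\hat V^{-1/2}\hat h).$$

With $e=\tilde f_\mu(Y)-T_\mu f$, equation (3) gives $\tilde f-f=\{1+\tilde O(n^{-1/2})\}e+\tilde O(n^{-1})f$ on $\mathscr E$. Therefore

$$\|\tilde f-f\|^2\le\{1+\tilde O(n^{-1/2})\}\|e\|^2+\tilde O(n^{-3/2}).$$

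Apply (4), average over $\mu$, and use Theorem 2(b). Its square-root remainder is absorbed by the inequality $2n^{-1}\sqrt R\le n^{-1/2}R+n^{-3/2}$. Finally, bound the average over $\mu$ by the supremum. ■

## S.5 Proof of Theorem 4

Let $\mathcal R$ and $\mathcal R^*$ be the infima on the left and right of (6). It is classical that a projection estimator has MISE $O(n^{-\kappa})$ on $\mathscr F$, where $\kappa=2s/(2s+d)$; see Giné and Nickl (2016). Both infima are therefore $O(n^{-\kappa})$. As $\kappa>1/2$, multiplying either by $1+\tilde O(n^{-1/2})$ changes it by $o(n^{-1})$. Since $B$ is constant, $h=\gamma_f$ for large $n$.

### S.5.1 Dilution

Put $\tau=\varepsilon_n\log n$ and $\Lambda f=(1-\tau)f+\tau f_0$. By the smoothness of $g$, a tilt with $|\mu-\mu_f|\le\Delta_n$ moves $f\in\mathscr F$ by $O(\Delta_n)=o(\tau)$ in both norms defining $\mathscr F$. The map $\Lambda$ creates slack of order $\tau$ in both constraints. Hence, for large $n$ and all $f\in\mathscr F$,

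$$\Lambda T_\mu f\in\mathscr F\ \text{ if }|\mu-\mu_f|\le\Delta_n,\qquad T_\mu\Lambda f\in\mathscr F\ \text{ if }|\mu-\mu_{\Lambda f}|\le\Delta_n. \tag{S6}$$

A sample of size $l\in[n/2,n]$ from any density $f$ yields a sample of size $\lfloor l(1+\tau/2)\rfloor$ from $\Lambda f$. Fill each position with a draw from $f_0$ with probability $\tau$, and otherwise with the next unused observation. By Chernoff's bound, the probability of running out of observations is negligible.

An estimator $\check f$ of $\Lambda f$ then gives the estimator $(\check f-\tau f_0)/(1-\tau)$ of $f$. Its loss is larger by the factor $(1-\tau)^{-2}=1+\tilde O(n^{-1/2})$.

### S.5.2 The inequality $\mathcal R^*\le\mathcal R+o(n^{-1})$

Take an uninformed estimator within $n^{-2}$ of $\mathcal R$. Dilute $m$ observations to $n$ and apply it. By (S6), the resulting estimator has risk at most $\mathcal R+o(n^{-1})$ at every $T_\mu f$ with $f\in\mathscr F$ and $|\mu-\mu_f|\le\delta_n$.

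On being told $\mu_f$, apply Theorem 3(b) to this estimator, with $g-A\mu_f$ in place of $g$. Since $\mu_f$ is bounded, the constants are uniform. This gives an informed estimator with $R_n+C(f)/n\le\mathcal R+o(n^{-1})$ throughout $\mathscr F$.

### S.5.3 The inequality $\mathcal R\le\mathcal R^*+o(n^{-1})$

Take an informed $\tilde f$ within $n^{-2}$ of $\mathcal R^*$. It is first modified so that, for all $f\in\mathscr F$,

$$\mathrm E_f|\langle\gamma_ff,\ \tilde f_{\mu_f}-f\rangle|=O(\delta_n). \tag{S7}$$

From the first half of the sample, compute $\hat h$ and a rate-optimal density estimator with values in $[0,c_0]$. Their product $\psi$ is bounded, and $\mathrm E\|\psi-\gamma_ff\|^2=O(n^{-\kappa})$. Let $\bar\psi$ be the average of $\psi$ over the second half.

By Hoeffding's inequality, the closed convex set of those $\varphi$ in the ball with $|\langle\psi,\varphi\rangle-\bar\psi|\le\delta_n$ contains $f$ w.o.p. Project $\tilde f_\mu$ onto this set whenever it is nonempty. The risk increases by at most a negligible amount. By Cauchy–Schwarz, the left side of (S7) becomes at most $2\delta_n+O(n^{-\kappa})$, as required.

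Let $n'=\lfloor n(1+\tau/2)\rfloor$, so that $m_{n'}\ge n$. By dilution, it suffices to construct from $n'$ observations an estimator with risk at most $\mathcal R^*+o(n^{-1})$ at every $f\in\Lambda\mathscr F$.

Put $\sigma=\delta_n\log n$ and draw a target $\mu\sim N(\hat\mu,\sigma^2I_r)$. Then $|\mu-\mu_f|\le\Delta_{n'}$ w.o.p. Thin with this target and set

$$\hat f=\tilde f_\mu(Y_1,\dots,Y_n)(1+W^{\mathsf T}\hat h).$$

The conditional density of the target is the Gaussian weight $\omega(\hat\mu)$ of Theorem 1. Write

$$\omega_\mu^*=\omega(\mu_f+n'^{-1/2}V^{1/2}\xi^*),\qquad e_\mu=\tilde f_\mu(Y^*_1,\dots,Y^*_n)-T_\mu f .$$

These are independent, and $\int\omega_\mu^*d\mu=1$. By (S6), $T_\mu f\in\mathscr F$, so $\mathrm E\|e_\mu\|^2=O(n^{-\kappa})$. Then (S5) and (4) give

$$R_{n'}(\hat f,f)\le\int_{|\mu-\mu_f|\le\Delta_{n'}}\mathrm E\big[\omega^*_\mu\,\|e_\mu+n'^{-1/2}\xi^{*\mathsf T}\gamma_ff\|^2\big]d\mu+o(n^{-1}).$$

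By Lemma 1, $\gamma_ff$ changes by $\tilde O(n^{-1/2})$ in $L^2$ when $f$ is replaced by $T_\mu f$. In particular, $C(T_\mu f)=C(f)+o(1)$. Now expand the square.

- The term in $\|e_\mu\|^2$ contributes at most $\mathcal R^*-C(f)/n+o(n^{-1})$.
- The term quadratic in $\xi^*$ contributes at most $C(f)/n$.
- For the cross term, (S7) at $T_\mu f$ gives $|\mathrm E\langle\gamma_ff,e_\mu\rangle|=O(\delta_n)$. Gaussian integration by parts gives
$$\int|\mathrm E[\omega_\mu^*\xi^*]|\,d\mu\le\mathrm E\int|\nabla_{\xi^*}\omega^*_\mu|\,d\mu=O\{1/(\sqrt n\,\sigma)\}.$$
The cross term is therefore $O\{\delta_n/(n\sigma)\}=O\{1/(n\log n)\}$.

The sum is at most $\mathcal R^*+o(n^{-1})$. ■

## S.6 Example 4

At parameter $\mu$, the data amount to a sample from $\varphi$ of size $\mathrm{Bin}(n,\frac12+\mu)$. The loss for $f$ is $(\frac12+\mu)^2$ times the loss for $\varphi$.

Let $n'=\lceil n(1+\frac52\delta_n)\rceil$. By Hoeffding's inequality, a $\mathrm{Bin}(n',\frac12)$ variable exceeds an independent $\mathrm{Bin}(n,\frac12+\delta_n)$ variable w.o.p. The experiment $(n',0)$ can thus simulate the experiment $(n,\delta_n)$. Up to a negligible term,

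$$e_{n'}(0)\le(1+2\delta_n)^{-2}e_n(\delta_n).$$

Suppose that (7) were false. Then, for all large $n$,

$$e_{n'}(0)\le\{1-3\delta_n+o(\delta_n)\}\,e_n(0)\le(n/n')^{1.1}e_n(0).$$

Iterating $n\mapsto n'$ gives $e_n(0)=O(n^{-1.1})$ along a subsequence. This contradicts $e_n(0)\asymp n^{-2s/(2s+d)}$. ■
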